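\documentclass{article}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hw}{\hat w}

\title{The cost of sifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Para-active learning saves model updates by running a sifter on every example and broadcasting only the selected ones. We ask how much of the model the sifter must consult. We study noise-free halfspaces under the uniform distribution in $d$ dimensions, with sifters that judge one example at a time and keep no record of discarded labels. Suppose the sifter does not see labels and exchanges at most $s$ bits with the model per example. Then error $\eps$ takes $\Theta\big((d/\eps)2^{-s/d}+d\log(1/\eps)\big)$ broadcasts, for every stream length $n$ between $Cd/\eps$ and $2^d$. Saving more than a constant factor in broadcasts requires $\Omega(d^2/\eps)$ bits in total, and a cascade attains this bound. We also treat sifters that see labels. For $n\le e^{\sqrt d}$ and proxy models of $s\ge d$ bits, labels divide the term $(d/\eps)2^{-s/d}$ by $\Theta(\sqrt{\log(n\eps/d)})$, up to an additive $O(d\log(1/\eps))$.
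\end{abstract}

\section{Introduction}

Agarwal, Bottou, Dud\'ik and Langford~\cite{para} proposed active learning as a way to parallelize training. Each of $k$ nodes sifts its share of $n$ examples, and the $\phi$ selected examples are broadcast and used to update the model. The running time is
\begin{equation}\label{eq:time}
 nS(\phi)/k+T(\phi),
\end{equation}
where $S$ is the cost of evaluating the model and $T$ is the cost of training it. Their theory bounds $\phi$. The first term of~\eqref{eq:time} rests on a premise that they leave unexamined, namely that sifting an example costs as much as predicting its label. If a much cheaper sifter could select equally well, this term would shrink accordingly.

Selecting data with a cheap proxy is an old idea that often works in practice~\cite{lewis,coleman}. The closest theory is due to Sorscher et al.~\cite{sorscher}. They apply the replica method to perceptrons, and predict that pruning by the margin of an imperfect probe eventually loses its exponential advantage. Kolossov et al.~\cite{kolossov} derive asymptotics for one round of selection with a given surrogate, followed by empirical risk minimization. Neither analysis covers sifters of arbitrary form that are redesigned as learning proceeds. Hopkins et al.~\cite{hopkins} restrict the memory of an active learner, whereas we leave the learner unrestricted.

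We prove lower bounds for such arbitrary sifters on a problem where active learning works very well: noise-free halfspaces under the uniform distribution. Two extremes are known. Passive learning needs order $d/\eps$ examples~\cite{long}, and unrestricted active learning needs about $d\log(1/\eps)$ labels~\cite{kmt,bbz,bl}. We determine the curve between them. For sifters that do not see labels, and streams of length at most $2^d$, \emph{each bit per parameter halves the number of broadcasts}, up to an overall constant, until $d\log(1/\eps)$ is reached. A proxy of $O(d)$ bits therefore saves only a constant factor.

The nodes of a para-active system hold labeled data, so their sifters could also look at labels. We show that this helps, but on streams of length at most $e^{\sqrt d}$ it improves the leading term by at most the square root of a logarithm.

A sifter must find examples nearly orthogonal to the target. Our problem is thus related to the communication complexity of inner products~\cite{cr,pagh}, where the Radon transform has been used before~\cite{kr,ghadiri}. Knowing that complexity up to a constant factor would not suffice here, because the number of bits appears in an exponent. A sifter also need not solve any decision problem reliably: on a long stream it can afford to miss almost every informative example. We address both points with Busemann's intersection inequality and, for sifters that see labels, with a reverse isoperimetric inequality for communication protocols (Lemma~\ref{lem:iso}).

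Section~\ref{sec:setup} defines the setting and relates it to~\eqref{eq:time}. Section~\ref{sec:results} states the results. The proofs are in the appendices.

\section{Sifting with limited access to the model}\label{sec:setup}

We write $c,C$ for positive absolute constants that may change between occurrences. Numbered constants are fixed. Throughout, $d\ge3$ and $0<\eps\le c$.

\subsection{Setting}

The points $x_1,\dots,x_n$ are independent and uniform on the sphere of radius $\sqrt d$ in $\R^d$. Their labels are $y_t=\operatorname{sign}(w\cdot x_t)$ for an unknown unit vector $w$. At time $t$ everyone knows $R_t$, which consists of $x_1,\dots,x_{t-1}$ and a seed containing all the randomness of the algorithm.

The \emph{updater} maintains a model $Z_t$, an arbitrary function of $R_t$ and the earlier broadcasts. The \emph{sifter} receives the new example and runs a two-party protocol, which may depend on $R_t$, with a party holding $Z_t$. It then decides whether to broadcast $(x_t,y_t)$. The dialogue represents reading the model, so neither side retains it, and a label that is not broadcast is forgotten. Computation and model size are unlimited, and all maps are measurable.

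A sifter is \emph{label-blind} if it receives only $x_t$, and \emph{label-aware} if it receives $(x_t,y_t)$. It has \emph{budget} $s$ if every dialogue has at most $s$ bits. It is a \emph{proxy sifter} if only the model speaks. In that case the message describes an $s$-bit selection rule, which may change at every step.

An \emph{$\eps$-learner} outputs, for every $w$, a classifier of error at most $\eps$ with probability at least $2/3$. Let $\phi$ be its expected number of broadcasts and $W$ the expected total length of its dialogues, each maximized over $w$. We set
\[
 N=d/\eps,\qquad \Lambda=n/N,\qquad b=s/d .
\]
These are the passive sample size, the oversampling factor, and the budget per parameter.

\subsection{Relation to running time}

The sifters of~\cite{para} are label-blind, with the current hypothesis serving as the proxy. Since $Z_t$ may be an outdated model, our lower bounds hold for any number of nodes and any fixed pattern of delays. Our upper bounds revise their estimate of $w$ only $O(\log(1/\eps))$ times, so they can run in that many synchronous rounds. They do not use the discarded points.

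Suppose that the model is any data structure with $\mathrm{poly}(n)$ words of $O(\log n)$ bits. Reading $S$ adaptively chosen words is a dialogue of $O(S\log n)$ bits. The same holds for evaluating $S$ terms of a kernel expansion over earlier stream points with $O(\log n)$-bit coefficients, since a term is specified by an index and a coefficient. Lower bounds on $s$ and $W$ therefore bound the sifting time. Figure~\ref{fig:summary} summarizes the label-blind case.

\begin{figure}[t]
\small\centering
\begin{tabular}{lccc}
\toprule
 & \bf No sifting & \bf Best sifter of budget $s$ & \bf Cascade\\
\midrule
\bf Bits per example & $0$ & at most $s$ & $\Theta(d)$ on average\\
\bf Broadcasts & $\Theta(N)$ & $\Theta(N2^{-s/d}+d\log(1/\eps))$ & $\Theta(d\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Label-blind sifting on a stream of length $n=CN\le 2^d$.}\label{fig:summary}
\end{figure}

\section{Lower bounds and matching sifters}\label{sec:results}

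\subsection{Sifting without labels}

\begin{theorem}\label{thm:blind}
For every $n$, every label-blind $\eps$-learner with budget $s$ satisfies
\[
 \phi\ge c\Big(N\,(\Lambda2^s)^{-1/(d-1)}+d\log(1/\eps)\Big).
\]
If $CN\le n\le2^d$, the smallest possible number of broadcasts is
\[
 \phi=\Theta\big(N2^{-b}+d\log(1/\eps)\big),
\]
and a proxy sifter attains it.
\end{theorem}

In this range of $n$, reaching $\phi=O(d\log(1/\eps))$ requires
\[
 s\ge d\big(\log_2(1/\eps)-\log_2\log(1/\eps)-O(1)\big).
\]
To leading order, this is the description length of an $\eps$-accurate halfspace. The premise of~\cite{para} is therefore correct for the worst-case cost of sifting an example. The optimal sifter thresholds the margin of a randomly rounded weight vector. Interaction, or a stream as long as $2^d$, improves on it by at most a constant factor.

\subsection{Sifting with labels}

A label-aware sifter can wait for examples that its proxy misclassifies with high confidence. These lie closer to the true boundary than the examples on which the proxy is uncertain. The next theorem measures this advantage.

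\begin{theorem}\label{thm:aware}
Let $CN\le n\le e^{\sqrt d}$. Every label-aware $\eps$-learner with budget $s$ satisfies
\[
 \phi\ge\frac{cN2^{-b}}{\sqrt{b+\log\Lambda}}-d .
\]
For proxy sifters with $s\ge d$, the smallest possible number of broadcasts satisfies
\[
 \frac{cN2^{-b}}{\sqrt{\log\Lambda}}-d\;\le\;\phi\;\le\;
 \frac{CN2^{-b}}{\sqrt{\log\Lambda}}+Cd\log(1/\eps).
\]
\end{theorem}

When $1\le b=O(\log\Lambda)$, the upper bound matches the lower bound for interactive sifters too, apart from the additive terms. The gain from labels can be unbounded. For instance, with $b=1$, $\eps=1/d$ and $n=N^2$, the optimum is $\Theta(N)$ without labels and $\Theta(N/\sqrt{\log d})$ with them.

\subsection{Total sifting work}

A large budget might be needed only on rare examples. We therefore also bound the total work, with no limit on any single dialogue.

\begin{theorem}\label{thm:work}
Let $CN\le n\le2^d$. Every label-blind $\eps$-learner satisfies
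\[
 \phi+W/d\ge cN .
\]
There is a label-blind $\eps$-learner with $\phi=O(d\log(1/\eps))$ and $W=O(Nd)$. If also $n\le e^{\sqrt d}$, every label-aware $\eps$-learner satisfies $\phi+W/d\ge cN/\sqrt{\log\Lambda}-d$.
\end{theorem}

A label-blind scheme that saves more than a constant factor in broadcasts must thus make $\Omega(Nd/\log n)$ word reads or kernel evaluations, in the sense of Section~\ref{sec:setup}. For kernel machines,~\cite{para} charges order $n\phi$ operations for sifting. With $n=CN$ and $\phi=\Theta(d\log(1/\eps))$, this charge is optimal up to a factor $O(\log n\,\log(1/\eps))$.

\section{Conclusion}

For halfspaces, the two terms in the running time of para-active learning constrain each other. Without labels, and on streams of length at most $2^d$, a $K$-fold saving in broadcasts costs $d\log_2K-O(d)$ bits of model access on some examples, while $O(d)$ bits suffice on average. With labels, we have not determined the optimum for $s<d$ or $n>e^{\sqrt d}$, or whether the term $b$ under the square root is needed for interactive sifters. Our bounds do not cover sifters that process a batch jointly or accumulate statistics of discarded labels.

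\appendix

\section{Examples near the boundary are necessary}

In the lower bounds, $w$ is drawn from the uniform probability measure $\lambda$ on the unit sphere. Let $D_t(y)\in\{0,1\}$ be the decision that the sifter would make at time $t$ if the label of $x_t$ were $y$, and let $A_t=\max_yD_t(y)$.

Given $R_t$, the vectors $w$ and $x_t$ are independent and uniform, and $Z_t$ is a function of $w$. A protocol of budget $s$ has at most $2^s$ transcripts, and each occurs on a product set of inputs. Hence, given $R_t$,
\begin{equation}\label{eq:rect}
 D_t(y)=\sum_{i=1}^{2^s}h_i(w)f_i(x_t,y)
\end{equation}
for some $\{0,1\}$-valued functions $h_i,f_i$. For a proxy sifter we also have $\sum_ih_i\le1$.

The first lemma is a localized form of Fano's argument. It holds for every budget.

\begin{lemma}\label{lem:info}
There is $C_1\ge1$ such that, with $a=C_1\eps$, every $\eps$-learner satisfies
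\[
 \sum_t\E\big[A_te^{-|w\cdot x_t|/a}\big]\ge d/2
 \qquad\text{and}\qquad \sum_t\E A_t\ge cd\log(1/\eps).
\]
\end{lemma}

\begin{proof}
Since $\eps\le c$, we may assume $a\le1/4$. Reveal $y_t$ whenever $A_t=1$. The seed, the points and the revealed labels determine all broadcasts and the output.

Let $w'=w+aG/\sqrt d$ for an independent standard Gaussian vector $G$, and let $\P$ be the law of the whole experiment. Define a second law $\Q$ in the same way, except that each revealed label is drawn afresh and equals $y$ with probability $1/(1+e^{-yw'\cdot x_t/a})$. The chain rule and $\log(1+u)\le u$ give
\[
 \mathrm{KL}(\P\|\Q)\le\sum_t\E\big[A_te^{-y_tw'\cdot x_t/a}\big]
 =\sqrt e\,\sum_t\E\big[A_te^{-|w\cdot x_t|/a}\big].
\]
The equality holds because, under $\P$, the variable $y_tG\cdot x_t/\sqrt d$ is standard normal given $(w,x_t,A_t)$.

The targets for which a fixed classifier has error at most $\eps$ lie in a cap of angular radius $2\pi\eps$, which has measure at most $(2\pi\eps)^{d-1}$. Under $\Q$, the output is a function of $w'$ and of randomness independent of $(w,w')$. The density of $w'$ given $w$ is at most $(d/(2\pi a^2))^{d/2}$. Except with probability $e^{-9d/2}$ we have $|G|\le4\sqrt d$, and then $w'$ lies in the shell $\big||w'|-1\big|\le4a$. This shell has volume at most $a(C/\sqrt d)^d$. Integrating first over $w$ and then over $w'$ yields
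\[
 \Q(\text{success})\le e^{-9d/2}+(C\eps/a)^{d-1}\le e^{-3d}
\]
for large $C_1$. By data processing,
\[
 \mathrm{KL}(\P\|\Q)\ge\tfrac23\log\frac1{\Q(\text{success})}-\log2\ge d .
\]
This proves the first claim.

For the second, let $\Q$ draw the revealed labels by fair coins instead. Then $\mathrm{KL}(\P\|\Q)=\log2\sum_t\E A_t$ and $\Q(\text{success})\le(2\pi\eps)^{d-1}$. The same data processing inequality finishes the proof.
\end{proof}

\section{Lower bounds without labels}

Let $\mathcal Rf(w)$ be the average of a function $f\ge0$ on the sphere over the equator orthogonal to $w$. Busemann's intersection inequality~\cite{busemann,gardner}, applied to the star body with radial function $f^{1/(d-1)}$, states that
\begin{equation}\label{eq:busemann}
 \|\mathcal Rf\|_d\le\|f\|_{d/(d-1)} .
\end{equation}
Both norms are taken with respect to uniform probability measures.

\begin{lemma}\label{lem:rect}
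Let $h,f$ take values in $[0,1]$. Let $w$ and $x$ be independent and uniform on the spheres of radii $1$ and $\sqrt d$. For every $a>0$,
\[
 \E\big[h(w)f(x)e^{-|w\cdot x|/a}\big]\le Ca\,(\E h\;\E f)^{1-1/d}.
\]
\end{lemma}

\begin{proof}
Fix $w$ and $0<r\le1$. Draw a unit vector $\tilde w$ uniformly subject to $\tilde w\cdot w=\sqrt{1-r^2}$. Then draw $\tilde x$ of norm $\sqrt d$ uniformly subject to $\tilde x\perp\tilde w$.

The variable $w\cdot\tilde x$ is distributed as $r\sqrt d$ times a coordinate of a random unit vector in $\R^{d-1}$. Its density is therefore at least $c/r$ on $[-r,r]$, while $w\cdot x$ has density at most $C$. The laws of $x$ and $\tilde x$ are both invariant under rotations fixing $w$, so
\[
 \E_x\big[f(x)\ind{|w\cdot x|\le r}\big]\le Cr\,\E_{\tilde w}\mathcal Rf(\tilde w).
\]
When $w$ is uniform, so is $\tilde w$. H\"older's inequality and~\eqref{eq:busemann} now give
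\[
 \E\big[h(w)f(x)\ind{|w\cdot x|\le r}\big]\le Cr\,\|h\|_{d/(d-1)}\|\mathcal Rf\|_d
 \le Cr\,(\E h\;\E f)^{1-1/d}.
\]
For $r>1$ the final bound is trivial. Integrate it against $e^{-r/a}\,dr/a$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:blind}]
For a label-blind sifter, $A_t$ indicates a broadcast. By~\eqref{eq:rect}, Lemma~\ref{lem:rect} and concavity,
\[
 \E\big[A_te^{-|w\cdot x_t|/a}\mid R_t\big]\le Ca\sum_i(\E h_i\,\E f_i)^{1-1/d}
 \le Ca\,2^{s/d}\,\E[A_t\mid R_t]^{1-1/d}.
\]
Average over $R_t$, sum over $t$, and use concavity again. Lemma~\ref{lem:info} gives
\[
 d/2\le Ca\,(n2^s)^{1/d}\phi^{1-1/d},
\]
which rearranges to $\phi\ge cN(\Lambda2^s)^{-1/(d-1)}$. The same lemma gives $\phi\ge cd\log(1/\eps)$.

Now let $N\le n\le2^d$. If $b\le d$, then $(\Lambda2^s)^{-1/(d-1)}\ge c2^{-b}$. If $b>d$, then $N2^{-b}\le1$ and the term $d\log(1/\eps)$ dominates.
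\end{proof}

\section{Lower bounds with labels}

A label-aware sifter pays only for what it selects on the correct side of the boundary. We must therefore compare its selection rate at the boundary with its selection rate on one side.

We do this by bounding the volume of the image of a gradient map, a method that Klartag and Milman~\cite{km} apply to the logarithmic Laplace transform. We also use Maurey's sampling argument and the following theorem of Carl and Pajor~\cite{cp} and Gluskin~\cite{gluskin}. For any $M\ge d$ points $v_i$ in the unit ball $B$ of $\R^d$,
\begin{equation}\label{eq:cpg}
 \vol\big(\operatorname{conv}\{\pm v_1,\dots,\pm v_M\}\big)^{1/d}\le C\sqrt{\log(1+M/d)}\,/\,d .
\end{equation}

\begin{lemma}\label{lem:iso}
There is $C_2\ge1$ with the following property. Let $d\ge4$, $b=s/d\le3\sqrt d$ and $a,\tau\in[e^{-3\sqrt d},1]$. Let $w\sim\lambda$, and let $x$ be independent of $w$ and uniform in the ball $\sqrt d\,B$. Suppose that
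\[
 F(w,x)=\sum_{i=1}^{2^s}h_i(w)f_i(x)\le1,
\]
where $h_i,f_i$ take values in $[0,1]$. Put
\[
 J=\frac{\E[Fe^{-|w\cdot x|/a}]}{2a},\qquad P=\E[F\ind{w\cdot x>0}],\qquad
 K=C_2\,2^b\sqrt{\log(e/\tau)} .
\]
Then
\[
 J\le K(P+aJ)+K\tau+e^{-d}.
\]
If $\sum_ih_i\le1$, the term $K\tau$ can be replaced by $C\tau$.
\end{lemma}

\begin{proof}
The unnumbered constants in this proof do not depend on $C_2$.

\medskip\noindent\textbf{Step 1: splitting into well-spread pieces.}
Partition the unit sphere into at most $3^d$ cells, each within distance $1$ of some unit vector. Restrict each measure $h_i\,d\lambda$ to each cell. This gives at most $3^d2^s$ measures $\eta\le\lambda$.

All ellipsoids below are closed, nondegenerate and centered at the origin. Write $V(E)=\vol(E)/\vol(B)$. An ellipsoid contains the segment from the origin to each of its points, so $\lambda(E)\le V(E)$. Set $\kappa=1/\sqrt d$ and $m_0=e^{-4d}3^{-d}2^{-s}$.

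Suppose that $\eta$ has mass $|\eta|\ge m_0$. Choose $E$ for which $\eta(E)V(E)^{-\kappa}$ is at least half its supremum. The supremum is finite because $\eta(E)\le\min\{1,V(E)\}$. Let $m=\eta(E)$ and $\nu=\eta|_E/m$. Then
\begin{equation}\label{eq:spread}
 m\le V(E),\qquad \nu(E')\le2\big(V(E')/V(E)\big)^\kappa\quad\text{for every ellipsoid }E'.
\end{equation}
Comparing $E$ with $B$ gives $m\ge|\eta|V(E)^\kappa/2\ge|\eta|m^\kappa/2$. Since $\kappa\le1/2$ and $\kappa\log(2/m_0)\le Cd$,
\[
 m\ge(|\eta|/2)^{1/(1-\kappa)}\ge(|\eta|/2)(m_0/2)^{2\kappa}\ge C^{-d}|\eta| .
\]
Remove $\eta|_E$ from $\eta$, and repeat until the remaining mass is below $m_0$. Each step removes at least a $C^{-d}$ fraction of the mass, and $\log(1/m_0)\le Cd^{3/2}$. After enlarging $C$, there are at most $C^d$ steps.

Altogether we obtain at most $C^d2^s$ pieces $(m_j,\nu_j,E_j)$ satisfying~\eqref{eq:spread}, and a remainder of total mass at most $e^{-4d}$. We write $f_j$ for the function $f_i$ that piece $j$ inherits.

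\medskip\noindent\textbf{Step 2: a volume bound for one piece.}
Let $\psi$ satisfy $\psi''(u)=e^{-|u|/a}/(2a)$ and $\psi'(-\infty)=0$. Then $0<\psi'<1$ and
\begin{equation}\label{eq:psi}
 \psi'(u)\le\ind{u>0}+a\psi''(u).
\end{equation}
For a piece $(m,\nu,E)$ and $x\in\R^d$, define
\[
 \Psi(x)=\int\psi(w\cdot x)\,d\nu,\qquad p(x)=\int\psi'(w\cdot x)\,d\nu,\qquad
 q(x)=\int\psi''(w\cdot x)\,d\nu .
\]
Call $x$ \emph{bad} if $q(x)>K\max\{p(x),\tau\}$. We claim that
\begin{equation}\label{eq:bad}
 V(E)\,\vol\{x\text{ bad}\}\le\Big(C\sqrt{\log(e/\tau)}\,/K\Big)^d .
\end{equation}

Write $E=LB$ for a linear map $L$. The substitution $(w,x)\mapsto(L^{-1}w,L^{\top}x)$ preserves inner products and multiplies volumes in $x$ by $V(E)$. So we may assume that $E=B$ and that $\nu(E')\le2V(E')^\kappa$ for all $E'$. In particular, $\nu$ gives no mass to any hyperplane through the origin. Hence $\nabla^2\Psi$ is positive definite everywhere, and $\nabla\Psi$ is injective.

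For $\beta\in\{2\tau,4\tau,8\tau,\dots\}$ with $\beta\le2$, let $X_\beta$ be the set of bad points with $\beta/2\le\max\{p(x),\tau\}<\beta$. We bound the Jacobian of $\nabla\Psi$ on $X_\beta$ from below, and the volume of its image from above.

\emph{The Jacobian.} We have $\nabla^2\Psi(x)=q(x)\Sigma$, where $\Sigma$ is the second moment matrix of the probability measure $\nu_x=e^{-|w\cdot x|/a}\nu/(2aq(x))$. At a bad point, $\nu\ge a\tau\nu_x$. By Markov's inequality, the ellipsoid $E'=\{w:w^\top\Sigma^{-1}w\le2d\}$ has $\nu_x(E')\ge1/2$. Thus $a\tau/2\le2V(E')^\kappa$, and
\[
 (2d)^{d/2}\sqrt{\det\Sigma}=V(E')\ge(a\tau/4)^{\sqrt d}\ge C^{-d}.
\]
Since $q>K\beta/2$ on $X_\beta$, we get $\det\nabla^2\Psi\ge(cK\beta/d)^d$ there.

\emph{The image.} The set $\nabla\Psi(X_\beta)$ lies in the convex set
\[
 Y_\beta=\Big\{\textstyle\int g(w)\,w\,d\nu\;:\;0\le g\le1,\ \int g\,d\nu\le\beta\Big\}.
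\]
Draw $M=\lceil d/\beta\rceil$ independent points $w_l$ from $\nu$. Let $H$ be the symmetric convex hull of these points and the $d$ coordinate vectors. Fix $z=\int gw\,d\nu\in Y_\beta$, and put $\hat z=M^{-1}\sum_lg(w_l)w_l$. Then $\E|\hat z-z|^2\le\beta/M\le\beta^2/d$. By Markov's inequality, with probability at least $1/2$ both
\[
 |\hat z-z|\le2\beta/\sqrt d\qquad\text{and}\qquad M^{-1}\textstyle\sum_lg(w_l)\le4\beta .
\]
On this event $\|z-\hat z\|_1\le2\beta$ and $\hat z\in4\beta H$, so $z\in6\beta H$. Fubini's theorem and~\eqref{eq:cpg} give
\[
 \vol(Y_\beta)\le2\,\E\vol(6\beta H)\le\big(C\beta\sqrt{\log(e/\tau)}\,/d\big)^d .
\]

By change of variables, $\vol(X_\beta)(cK\beta/d)^d\le\vol(Y_\beta)$. Summing over the $O(\sqrt d)$ values of $\beta$ proves~\eqref{eq:bad}.

\medskip\noindent\textbf{Step 3: summing over the pieces.}
Return to the original coordinates. The density of $x$ is at most $1$, since $\sqrt d\,B$ contains $[-1,1]^d$. By~\eqref{eq:spread} and~\eqref{eq:bad},
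\[
 \sum_jm_j\,\P(x\text{ is bad for piece }j)\le C^d2^s\big(C/(C_22^b)\big)^d\le e^{-4d}
\]
for large $C_2$. Apart from the remainder of Step 1, $J$ equals $\sum_jm_j\E[f_jq_j]$. As $\psi''\le1/(2a)$, the bad points and the remainder together contribute at most $e^{-4d}/a\le e^{-d}$.

Among the other points, those with $p_j>\tau$ contribute at most $K\sum_jm_j\E[f_jp_j]$, which is at most $K(P+aJ)$ by~\eqref{eq:psi}. Those with $p_j\le\tau$ contribute at most $K\tau\,\E F\le K\tau$. This proves the first assertion.

Suppose now that $\sum_ih_i\le1$, so that $\sum_jm_j\le1$. Piece $j$ lies in one cell, so some unit vector $v$ has $v\cdot w\ge1/2$ on its support. Hence $\partial_vp_j\ge q_j/2$, and the integral of $q_j\ind{p_j\le\tau}$ along any line parallel to $v$ is at most $2\tau$. The $(d-1)$-volume of a central section of $\sqrt d\,B$ is at most $C\vol(\sqrt d\,B)$. Therefore $\E[q_j\ind{p_j\le\tau}]\le C\tau$, and the points with $p_j\le\tau$ contribute at most $C\tau$ in total.
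\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:aware}]
The assumption $CN\le n\le e^{\sqrt d}$ makes both $d$ and $\Lambda$ large. Let $a=C_1\eps$. For a small constant $c_0$, take $\tau=(c_0/(\Lambda2^b))^2$ in general, and $\tau=c_0/\Lambda$ for proxy sifters. In both cases it suffices to prove $\phi\ge cN/K-d$, with $K$ as in Lemma~\ref{lem:iso}.

If $Ka>1/2$, then $N/K<2C_1d$ and the bound is trivial. So assume $Ka\le1/2$. Then $2^b\le1/\eps$ and $\Lambda2^b\le n/d$, so $b$, $a$ and $\tau$ are in the range required by Lemma~\ref{lem:iso}.

Condition on $R_t$. With the functions of~\eqref{eq:rect}, put
\[
 F(w,x)=\sum_ih_i(w)\,\frac{f_i(x,+1)+f_i(-x,-1)}2\le1 .
\]
Extend $F$ to the ball by making it constant along rays in $x$. Let $J_t$ and $P_t$ be the quantities of Lemma~\ref{lem:iso}, averaged over $R_t$. By the symmetry $x\mapsto-x$, the probability of a broadcast at time $t$ is $2P_t$. Moreover $A_t\le D_t(+1)+D_t(-1)$, and moving $x$ into the ball only decreases $|w\cdot x|$. Hence $\E[A_te^{-|w\cdot x_t|/a}]\le4aJ_t$.

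Lemmas~\ref{lem:info} and~\ref{lem:iso}, together with $Ka\le1/2$, now yield
\[
 \frac N{8C_1}\le\sum_tJ_t\le K\phi+2n\Big(\frac{Cc_0}\Lambda+e^{-d}\Big).
\]
In the general case we used $K\tau\le C2^b\sqrt\tau$. Since $n/\Lambda=N$, the last term is at most $N/(16C_1)$ for small $c_0$ and large $d$. Thus $\phi\ge cN/K$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:work}]
Leave the run of the learner unchanged. Set $D_t'(y)=1$ if $D_t(y)=1$ or if the dialogue for label $y$ would exceed $d$ bits, and set $D_t'(y)=0$ otherwise. Cutting the protocol after $d$ bits shows that $D_t'$ has the form~\eqref{eq:rect} with $s=d$. Since $D_t'\ge D_t$, the first inequality of Lemma~\ref{lem:info} holds for $\max_yD_t'(y)$.

The proofs above derive their bounds involving $N$ from these two facts alone. Those bounds therefore apply, with $b=1$, to $\sum_t\E D_t'(y_t)$, which is at most $\phi+W/d$.
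\end{proof}

\section{Matching sifters}

Here $CN\le n\le2^d$, so $d$ is large and $\eps\ge2^{-d}$. Let $\Phi$ be the standard normal distribution function. We use two standard facts about spherical marginals.
\begin{itemize}
\item[(F1)] The projection of a stream point onto a three-dimensional subspace has density at least $c$ on the ball of radius $2$. Its density is everywhere at most $C$ times the standard Gaussian density.
\item[(F2)] For a random unit vector $u\in\R^{d-1}$, we have $\P(|u_1|\ge\delta)\le2e^{-(d-1)\delta^2/2}$ for $\delta>0$. We also have $\P(\sqrt{d-1}\,u_1\ge z)\ge c\Phi(-z)$ for $0\le z\le d^{1/4}$.
\end{itemize}

Given a unit vector $\hw$, the \emph{band} of width $r$ is $\{x:|\hw\cdot x|\le r\}$. It has probability $\Theta(r)$ for $r\le1$. Consider a rule built from $\hw$, with fresh randomness for each example. We call it an \emph{$r$-sifter of yield $\gamma$} if
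\begin{itemize}
\item[(i)] it selects each $(x,y)$ with $x$ in the band with probability at least $\gamma$, and
\item[(ii)] whenever $|w-\hw|\le r/2$, it selects a stream example with probability at most $C\gamma r$.
\end{itemize}
The next lemma adapts margin-based active learning~\cite{bbz,bl} to such rules.

\begin{lemma}\label{lem:stages}
Let $\eps\le r_0\le1/2$. Suppose that for every $\hw$ and every $r\in[r_0,1/2]$ there is an $r$-sifter of some yield $\gamma_r\ge\gamma_0$. If $CN/\gamma_0\le n\le2^d$, these sifters give an $\eps$-learner that examines $O(N/\gamma_0)$ examples and has $\phi=O(Nr_0+d\log(1/\eps))$.
\end{lemma}

\begin{proof}
We first show that two unit vectors $w_1,w_2$ within $r/2$ of $\hw$ disagree on at least a fraction $c|w_1-w_2|/r$ of the band. Write $w_i$ as a positive multiple of $\hw+\alpha_i$ with $\alpha_i\perp\hw$. Then $|\alpha_i|\le r$ and $|\alpha_1-\alpha_2|\ge|w_1-w_2|$. In a three-dimensional subspace containing $\hw,w_1,w_2$, consider the points $\xi\hw+\zeta$ with $\zeta\perp\hw$, $|\zeta|\le1$, and $\xi$ between $-\alpha_1\cdot\zeta$ and $-\alpha_2\cdot\zeta$. They lie in the band, the two halfspaces disagree on them, and their volume is $\frac43|\alpha_1-\alpha_2|$. The claim follows from (F1).

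A \emph{stage} with width $r$ and sample size $m\ge d$ starts from an estimate with $|w-\hw|\le r/2$. It runs the $r$-sifter on $\lceil Cm/(\gamma_rr)\rceil$ examples, and by (ii) it broadcasts $O(m)$ of them in expectation. The updater knows the selection probability of every $(x,y)$. By (i), it can thin the broadcasts so that each band example is retained with overall probability exactly $\gamma_r$, and no other example is retained. With probability at least $1-e^{-d}$, this gives $m$ independent uniform examples from the band.

On these examples, Hanneke's learner~\cite{hanneke} returns a classifier with error $O(d/m)$ on the band, with probability at least $1-e^{-d}$. Among the unit vectors within $r/2$ of $\hw$, take one whose halfspace is closest to this classifier on the band. By the triangle inequality and the first paragraph, it lies within $Crd/m$ of $w$.

Begin by broadcasting $Cd$ examples, which in the same way gives $|w-\hw|\le1/4$. Run stages with $m=Cd$ at those widths $1/2,1/4,\dots$ that exceed $r_0$. Each ends with distance at most $r/4$, as the next stage requires. A last stage with width $r_0$ and $m=\lceil CNr_0\rceil$ gives error at most $\eps$.

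The stage lengths sum to $O(N/\gamma_0)$. The total failure probability is $O(de^{-d})$, so failures add only $O(nde^{-d})=O(1)$ to the expected number of broadcasts.
\end{proof}

\paragraph{Randomized rounding.}
For $0<\delta\le1/2$, round the coordinates of $\hw$ independently and without bias to neighboring points of $(\delta/\sqrt d)\mathbb Z$. The result $v$ satisfies $|v-\hw|\le\delta$, and $\E((v-\hw)\cdot x)^2\le\delta^2/4$ for each $x$ of norm $\sqrt d$. By a volume comparison, the grid has at most $(11/\delta)^d$ points of norm at most $2$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:blind}]
Let $\delta=11\cdot2^{-b}$ and $r\ge2^{-b}/2$. If $\delta>1/2$, then $r\ge c$, and selecting everything is an $r$-sifter. Otherwise send the rounding $v$, which takes $s$ bits, and select when $|v\cdot x|\le r+\delta$. Chebyshev's inequality gives yield $3/4$. The selection probability is $O(r+\delta)=O(r)$. Apply Lemma~\ref{lem:stages} with $r_0=\max\{\eps,2^{-b}/2\}$.
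\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:work}]
We reject early, as in a detection cascade~\cite{vj}. For $j=1,\dots,\lfloor\log_2(1/r)\rfloor$, the sifter requests a rounding $v_j$ with $\delta=4^{-j}$. It discards the example as soon as $|v_j\cdot x|>2^{1-j}$, and selects it if every test is passed.

By Chebyshev's inequality, a point in the band fails test $j$ with probability at most $4^{-j}/4$. This gives yield $1/2$. A stream point passes test $j$ with probability $O(2^{-j})$, so the selection probability is $O(r)$. Level $j$ costs $O(jd)$ bits, and the expected dialogue has $\sum_jO(2^{-j}jd)=O(d)$ bits. Apply Lemma~\ref{lem:stages} with $r_0=\eps$.
\end{proof}

The last sifter keeps the confident mistakes of its proxy. A similar preference for surprising labels underlies local case-control sampling~\cite{fh}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:aware}]
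Put $\sigma=d^{1/d}2^{-b}\le0.6$ and $\rho=\sqrt{1-\sigma^2}$. Let $z_0=\sqrt{(\log\Lambda)/8}\ge2$ and $r_0=\max\{\eps,\sigma/z_0\}$. For $r>\sigma/2$, use the rounding sifter of Theorem~\ref{thm:blind}. For $r_0\le r\le\sigma/2$, let $z=\sigma/r\in[2,z_0]$, so that $z^2\le\sqrt d/8$. We construct an $r$-sifter of yield $c\Phi(-z)$.

The seed supplies $2^s-1$ independent random unit vectors. The model sends the index of the first one of the form
\[
 v=\rho_v\hw+\sigma_vu,\qquad u\perp\hw,\quad|u|=1,\quad\rho_v>0,\quad(1-1/d)\sigma\le\sigma_v\le\sigma .
\]
If there is none, it tells the sifter to discard the example. The set of such vectors has measure at least $\sigma^{d-1}/(2ed)\ge2^{-s}/6$, so one is found with probability at least $c$. Given this event, $u$ is uniform in the unit sphere of $\hw^\perp$. The sifter selects when
\[
 y\,v\cdot x\le-\sigma(z-2/z).
\]

\emph{Property (i).} If $x$ is in the band and $y\,u\cdot x\le-z$, then
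\[
 y\,v\cdot x\le r-(1-1/d)\sigma z\le-\sigma(z-2/z),
\]
because $r=\sigma/z$ and $z^2\le d$. The component of $x$ orthogonal to $\hw$ has norm at least $\sqrt{d-1}$. By (F2), the example is selected with probability at least $c\Phi(-z)$.

\emph{Property (ii).} Let $|w-\hw|\le r/2$. By (F2), we have $|u\cdot w|\le r/(2z)$ except with probability
\[
 2e^{-(d-1)/(2z^2)}\le e^{-3\sqrt d}\le\Phi(-z)\,r .
\]
Here we used $r\ge\eps\ge e^{-\sqrt d}$. Fix a vector $v$ with $|u\cdot w|\le r/(2z)$, and put $\rho'=v\cdot w$ and $\sigma'=\sqrt{1-\rho'^2}$. Then
\[
 \rho'\ge\rho(1-r^2/8)-r^2/2\ge\rho-r^2\ge1/2,\qquad
 \sigma'\le\sqrt{\sigma^2+2r^2}\le\sigma(1+1/z^2).
\]
Also $\sigma'>0$, since $|v-\hw|\ge\sigma_v>r/2$. Hence $\sigma(z-2/z)/\sigma'\ge z'$, where $z'=z-3/z\ge z/4$.

By symmetry, the selection probability is $2\,\P\big(w\cdot x>0,\ v\cdot x\le-\sigma(z-2/z)\big)$. We bound it using (F1) and the inequality $\Phi(-z'-\xi)\le\Phi(-z')e^{-z'\xi}$ for $\xi\ge0$. It is at most
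\[
 C\int_0^\infty\Phi\Big(-z'-\frac{\rho'\xi}{\sigma'}\Big)d\xi
 \le C\,\Phi(-z')\frac{\sigma'}{\rho'z'}\le C\,\Phi(-z)\,r ,
\]
where the last step uses $\Phi(-z+3/z)\le C\Phi(-z)$ for $z\ge2$.

All yields are at least $\gamma_0=c\Phi(-z_0)\ge c\Lambda^{-1/8}$, so $CN/\gamma_0\le n$ once $\Lambda$ exceeds a constant. Lemma~\ref{lem:stages} gives $\phi=O\big(N2^{-b}/\sqrt{\log\Lambda}+d\log(1/\eps)\big)$.
\end{proof}

\end{document}
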